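# The Bias of Ratio of Mediator Probability Weighting under Independent Structural Errors: An Exact Identification Criterion and Two-Sided Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong (2010) adjusts ratio of mediator probability weighting for post-treatment covariates by assuming that the mediator under control is independent of the covariates under treatment. I ask when the observed distribution guarantees that the weight is correct without this assumption, and how large its bias can be otherwise. The setting is a structural model with independent errors, a known causal graph among the covariates, and a categorical mediator, within a level of the pretreatment covariates. The bias is bounded by an observable quantity $B$, built from variance components indexed by the ancestral sets of the graph. If the graph is transitive, or if no covariate is ever determined by its parents, the natural effects are identified if and only if $B=0$, and the weight then recovers them. For a binary mediator and covariates restricted only by their time order, the largest bias in each direction lies between $b/[8e\{1+\log(B/b)\}]$ and $B$, where $b$ is computed like $B$ from mean absolute values. These bounds hold for any number of covariates, and the logarithm cannot be removed. For a binary mediator and scalar covariates, a monotonicity condition on the observed distribution gives the exact endpoints.

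**Key Words**: Analysis of variance; Cross-world independence; Identification; Mediation; Post-treatment covariates; Recanting witness; Weighting.

## 1. Introduction

A treatment often changes variables that go on to influence both a mediator and an outcome. In the example of Hong (2010), Head Start changes a child's health, and health affects both attention skills and kindergarten retention. Such a post-treatment covariate ordinarily prevents identification of natural direct and indirect effects (Avin, Shpitser, & Pearl, 2005). Hong's Theorem 2 restores identification by weighting. It relies on her Assumption 9, which says that a child's attention without Head Start is independent of the same child's health with Head Start, given pretreatment covariates.

No child reveals both variables, so the assumption is usually defended on substantive grounds or varied in a sensitivity analysis. Yet health develops in stages, and several stages may be recorded. Suppose that the health relevant to attention in the control group is settled by the fall. Suppose also that, in the experimental group, the effect of attention on retention depends only on health events in the spring that could not have been predicted in the fall. If the disturbances at different stages are independent, these two quantities cannot be correlated across treatment conditions. Each statement about timing concerns a single group and can be examined in the data.

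This suggests a question. Which observed distributions force the weight to be correct, and what do the others say about its bias? I answer it for structural models with independent errors and a categorical mediator. Theorem 1 gives an observable bound on the bias. Theorem 2 shows, under a regularity condition, that the bound vanishes exactly when the natural effects are identified by any method. Theorem 3 gives a quantitative converse for a binary mediator and time-ordered covariates. Under a kurtosis condition, it determines the largest bias up to a factor that does not grow with the number of covariates. Theorem 4 gives exact endpoints in monotone cases, including normal path models for the covariates with a logistic mediator.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 presents the results and an analytic procedure. Section 5 discusses limitations. Proofs are in the appendices.

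## 2. Natural Effects with Several Post-Treatment Covariates: An Illustrative Application

### 2·1 Notation

Let $A\in\{0,1\}$ indicate Head Start attendance, let $Z\in\{0,\dots,K\}$ be the level of attention, and let $Y$ be the outcome. Write $Z_a$ and $Y_{az}$ for their potential values. The natural direct effect is $\psi-E(Y_{0Z_0})$ and the natural indirect effect is $E(Y_{1Z_1})-\psi$, where
$$\psi=E(Y_{1Z_0}).$$
The other two means are identified under the assumptions below, so both effects depend on what can be learned about $\psi$. Until Section 4·5, I work within one level of the pretreatment covariates $X$ and omit $X$ from the notation.

The post-treatment covariates are $L=(L^1,\dots,L^T)$, for instance health records from $T$ visits. Each $L^v$ is a real vector with an arbitrary distribution. A known directed graph $G$ on $\{1,\dots,T\}$ specifies which covariates may directly affect which others. Arrows run from smaller to larger indices, and $pa(v)$ is the set of parents of $v$. When only the time order is known, $G$ is *complete*: every earlier covariate is a parent of every later one.

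Write $L^S$ for a subvector and $L_a$ for the covariates under treatment $a$. The symbols $P_a$ and $E_a$ refer to the observed distribution in group $A=a$.

### 2·2 Assumptions

Assumption 1 (Structural equations). For unknown measurable functions $\phi$,
$$L^v_a=\phi_v(a,L_a^{pa(v)},\varepsilon_v),\qquad Z_a=\phi_Z(a,L_a,\varepsilon_Z),\qquad Y_{az}=\phi_Y(a,z,L_a,\varepsilon_Y).$$
The observed data are $(A,L_A,Z_A,Y_{AZ_A})$.

Assumption 2 (Independent errors). $A,\varepsilon_1,\dots,\varepsilon_T,\varepsilon_Z,\varepsilon_Y$ are mutually independent.

Assumption 3 (Positivity and finite variance). $0<pr(A=1)<1$. For every $z$, $P_1(Z=z\mid L)>0$ almost surely and $E_1\{E_1(Y^2\mid Z=z,L)\}<\infty$.

These are the usual independent-error assumptions for natural effects (Pearl, 2001), applied to a graph that displays the covariates separately. They imply every independence assumption in Hong's Theorem 2 except Assumption 9. The same errors operate under both treatments, so $L_0$ and $L_1$ may be strongly dependent or even equal. Covariates that share an unmeasured cause must be placed in the same vector $L^v$.

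I call a model *compatible* if it satisfies Assumptions 1 and 2 and reproduces the observed distribution. The *identified set* consists of the values of $\psi$ in all compatible models. Its infimum and supremum are $\psi^-$ and $\psi^+$.

### 2·3 The Weight and Its Bias

Within a level of $X$, Hong's weight for an experimental unit with $Z=z$ is
$$W=P_0(Z=z)/P_1(Z=z\mid L).$$
Put $\psi_W=E_1(WY)$ and $\mu(z,l)=E_1(Y\mid Z=z,L=l)$. Define two vectors in $\mathbb R^K$:
$$f(l)=\{P_0(Z=z\mid L=l)\}_{z=1}^K,\qquad g(l)=\{\mu(z,l)-\mu(0,l)\}_{z=1}^K .$$
For a binary mediator, $f$ is the propensity for high attention without Head Start, and $g$ is the effect of high attention with Head Start.

Given $(L_0,L_1)$, the variables $Z_0$ and $Y_{1z}$ are independent. Hence $\psi=E_1\mu(0,L)+E\{f(L_0)^\top g(L_1)\}$. Direct calculation gives $\psi_W=E_1\mu(0,L)+(E_0f)^\top E_1g$. Therefore
$$\psi-\psi_W=E\{f(L_0)^\top g(L_1)\}-(E_0f)^\top E_1g. \tag{1}$$
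I refer to this difference as the bias. Representations of this kind are known (Robins & Richardson, 2010; Yu, Ge, & Elwert, 2024). The problem is to determine which values of (1) the observed distribution permits.

## 3. Existing Approaches to Post-Treatment Confounding

### 3·1 Point Identification

The recanting witness criterion of Avin et al. (2005) concerns identification at all distributions on a graph. When it fails, it does not say whether a particular distribution identifies the effect. Robins and Richardson (2010) obtain identification when $L_0$ and $L_1$ are independent or deterministically related. Tchetgen Tchetgen and VanderWeele (2014) obtain it when $g$ is constant. They also treat binary covariates that have independent errors and respond monotonically to treatment for every unit. These conditions are sufficient but not necessary.

Without such conditions, $\psi_W$ is the mean that defines randomized interventional effects (VanderWeele, Vansteelandt, & Robins, 2014). Miles (2023) shows that those effects can be nonzero when no unit has a mediated effect. The results below therefore also describe when interventional and natural effects must agree.

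### 3·2 Bounds and Sensitivity Analysis

Hong, Yang, and Qin (2023) vary the correlation between the two potential values of a covariate. Miles, Kanki, Meloni, and Tchetgen Tchetgen (2017) optimize over all joint distributions of discrete $L_0$ and $L_1$. Levis and Bonvini (2026) give sharp bounds for general covariates through optimal transport and develop estimators for them.

The last two papers are the closest to this one. Both assign a single error to the whole covariate vector, which is the case $T=1$ here. For $T>1$, Assumption 2 is stronger than theirs, and their bounds remain valid but need not be sharp.

For discrete variables, bounds on a given graph can be computed by polynomial programming (Duarte et al., 2024), although this yields no explicit criterion. Cheridito and Eckstein (2023) study couplings that respect a graph. Their coupling at a node may depend on the parents under both conditions, whereas a structural equation sees only one set of parents. For this reason, every lower bound below is proved by constructing structural equations.

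## 4. What the Observed Distribution Says about the Weight

### 4·1 An Observable Bound on the Bias

A set $I\subseteq\{1,\dots,T\}$ is *ancestral* if it contains the parents of its members. Let $m(I)$ consist of the members of $I$ that have no child in $I$. For a square-integrable function $h$ of the covariates in group $a$, define
$$h_I=\sum_{J\subseteq m(I)}(-1)^{|J|}\,E_a(h\mid L^{I\setminus J}). \tag{2}$$
With no arrows, these are the main effects and interactions of Hoeffding (1948). With a complete graph, they are the successive revisions of a forecast of $h$. Ancestral sets similarly index the analysis of variance for designs with nested and crossed factors (Bailey, Praeger, Rowley, & Speed, 1983).

I always compute $f_I$ in the control group and $g_I$ in the experimental group. Set
$$\Sigma_I=E_0(f_If_I^\top),\qquad \Gamma_I=E_1(g_Ig_I^\top),\qquad B=\sum_{I\ne\emptyset}\big\|\Sigma_I^{1/2}\Gamma_I^{1/2}\big\|_* .$$
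The sum runs over ancestral sets, and $\|\cdot\|_*$ is the sum of singular values. All these quantities are determined by the observed distribution.

THEOREM 1. Under Assumptions 1–3, every compatible model satisfies
$$\psi-\psi_W=\sum_{I\neq\emptyset}E\{f_I(L_0)^\top g_I(L_1)\},\qquad |\psi-\psi_W|\le B. \tag{3}$$
For a binary mediator, $B=\sum_{I\ne\emptyset}sd_0(f_I)\,sd_1(g_I)\le sd_0(f)\,sd_1(g)$.

Appendix 1 gives the proof. Its main point is that components with different indices are uncorrelated even across treatment conditions.

### 4·2 An Exact Criterion for Identification

Assumption 4 (Regularity). At least one of the following holds.

(a) $G$ is transitive: every proper ancestor of a covariate is one of its parents.

(b) In each group, the conditional distribution of each $L^v$ given its parents is almost surely not a point mass.

Condition (a) covers complete graphs and graphs with no arrows, whatever the distribution.

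THEOREM 2. Under Assumptions 1–4, the following are equivalent:

1. $\psi$ has the same value in all compatible models.
2. $\psi=\psi_W$ in all compatible models.
3. $B=0$; that is, $\Sigma_I\Gamma_I=0$ for every nonempty ancestral set $I$.

When they fail, the identified set contains an open interval around $\psi_W$.

Suppose further that the mediator is binary and that Assumption 4(b) holds. Let $D$ be a set of covariates whose equations are known not to involve $a$, and suppose that each member of $D$ has a parent whose distribution is atomless in both groups. Then statements 1–3 remain equivalent when compatible models are required to obey this exclusion restriction.

Appendix 2 gives the proof. For a binary mediator, the criterion says that $f_I=0$ or $g_I=0$ for each nonempty ancestral $I$. The no-interaction condition of Section 3·1 is the special case in which every such $g_I$ vanishes.

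The criterion can hold even though every covariate is affected by treatment, affects the mediator, and interacts with it. Take two unconnected covariates with values $\pm1$. Each equals $1$ with probability $1/4$ under control and $1/2$ under treatment. Let
$$f=\tfrac12+\tfrac15(L^1+L^2),\qquad g=\tfrac12L^1L^2 .$$
Then $f$ has only main effects and $g$ has only an interaction, so $\psi=\psi_W$. Assigning one error to the pair instead gives the interval $\psi_W\pm0.1$.

The same argument determines when an independence of the form of Hong's Assumption 9 follows from the observed distribution.

COROLLARY. Under Assumptions 1–4, let $R(L)$ be any measurable summary of the covariates. Then $Z_0\amalg R(L_1)$ in every compatible model if and only if the following holds: for each nonempty ancestral $I$ with $f_I\ne0$, every bounded function of $R(L)$ has zero $I$-component in the experimental group.

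For example, let $L^1\to L^2$ indicate a health problem in the fall and in the spring. Suppose that $L^2=L^1$ in the control group, while $L^2$ is independent of $L^1$ in the Head Start group. Then $f_{\{1,2\}}=0$, and functions of $L^2$ have no $\{1\}$-component under treatment. Assumption 9 for spring health is therefore a consequence of Assumptions 1–3 and two observable facts.

### 4·3 The Size of the Bias with Time-Ordered Covariates

The equality $B=0$ will seldom hold exactly. A more useful question is whether $B$ measures the bias that can actually occur. The difficulty is that aligning the two treatment conditions at one visit changes the joint distribution of their later histories. Gains at separate visits therefore cannot simply be added.

Let $G$ be complete and the mediator binary. The nonempty ancestral sets are $\{1,\dots,t\}$, with components
$$f_t=E_0(f\mid L^1,\dots,L^t)-E_0(f\mid L^1,\dots,L^{t-1})$$
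and $g_t$ defined likewise under $P_1$. Thus
$$B=\sum_{t=1}^T sd_0(f_t)\,sd_1(g_t).$$
Define also
$$b=\sum_{t=1}^T E_0|f_t|\;E_1|g_t| .$$
Then $b\le B$, and $b=0$ if and only if $B=0$.

THEOREM 3. Under Assumptions 1–3, let $G$ be complete, the mediator binary, and $B>0$. Then each of $\psi^+-\psi_W$ and $\psi_W-\psi^-$ lies between
$$\frac{b}{8e\{1+\log(B/b)\}}\qquad\text{and}\qquad B. \tag{4}$$
For every $T$, there is a distribution with $B/b=(2^T-1)/T$ at which one of the two distances equals $B$ and the other is at most $2b/\{1+\log(B/b)\}$.

Appendix 3 gives the proof. The theorem requires no smoothness, monotonicity, or Markov property.

Suppose that every nonzero $f_t$ and $g_t$ has kurtosis at most $\kappa$. Hölder's inequality gives $b\ge B/\kappa$. The largest bias in each direction is then at least
$$\frac{B}{8e\kappa(1+\log\kappa)},$$
however many visits there are. Under a common kurtosis bound, the weight is therefore nearly correct in all compatible models exactly when $B$ is small. Appendix 3 also shows that this conclusion fails without some condition linking $b$ to $B$.

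### 4·4 Exact Endpoints in Monotone Cases

Let $G$ be arbitrary, the covariates scalar, and the mediator binary. For $u\in(0,1)^T$, construct $Q_a(u)$ recursively by setting $l^v$ equal to the $u_v$-quantile of $L^v$ given $L^{pa(v)}=l^{pa(v)}$ in group $a$. Put
$$F(u)=f\{Q_0(u)\},\qquad H(u)=g\{Q_1(u)\}.$$

Assumption 5 (Monotonicity in the conditional ranks). Each of $F$ and $H$ is monotone in each coordinate, in a direction that does not depend on the other coordinates.

This is a condition on the observed distribution. It does not require units to keep their ranks across treatments. Let $u_v^*=u_v$ if the directions of $F$ and $H$ agree in coordinate $v$, and let $u_v^*=1-u_v$ otherwise.

THEOREM 4. Under Assumptions 1–3 and 5, with scalar covariates and a binary mediator, the identified set is
$$\big[\ \psi_W+cov\{F(U),H(1-U^*)\},\ \ \psi_W+cov\{F(U),H(U^*)\}\ \big],$$
where $U$ is uniform on $(0,1)^T$.

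Appendix 4 gives the proof. It adapts the familiar argument for the optimality of common random numbers and sequential quantile couplings (Rüschendorf, 1985; Glasserman & Yao, 1992; Backhoff et al., 2017).

Suppose that the covariates follow a normal linear path model in each group, with standardized residuals $\eta_v$. Let
$$f=\Lambda\Big(\sum_v\alpha_v\eta_v\Big),\qquad g=\Delta\Big(\sum_v\beta_v\eta_v\Big)$$
in the respective groups, where $\Lambda$ and $\Delta$ are nondecreasing and $\sum\alpha_v^2=\sum\beta_v^2=1$. This covers a logistic mediator and a linear outcome regression with mediator-by-covariate interactions. The endpoints are $\psi_W+cov\{\Lambda(N_0),\Delta(N_1)\}$, where $(N_0,N_1)$ is standard bivariate normal with correlation $\pm\rho$ and
$$\rho=\sum_v|\alpha_v\beta_v| .$$
The single-error bounds of Section 3·2 have correlation $\pm1$ in place of $\pm\rho$. When $\Delta$ is linear, the interval is exactly $\rho$ times as long as theirs.

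### 4·5 Analytic Procedure

For a completely randomized experiment with a binary mediator and time-ordered covariates, Theorem 1 leads to four steps.

1. Estimate the direct and indirect effects with Hong's weight.
2. In the control group, regress $Z$ on $X$, and then add $L^1,\dots,L^T$ one at a time. Let $\sigma_t^2$ be the mean squared change in the fitted value at step $t$.
3. In the experimental group, do the same with the response $Y\{Z/q-(1-Z)/(1-q)\}$, where $q=P_1(Z=1\mid X,L)$. Its conditional mean given $(X,L)$ is $g$. Call the mean squared changes $\tau_t^2$.
4. Attach the margin $\pm\sum_t\sigma_t\tau_t$ to each effect.

With the population regressions, this margin bounds the bias of the overall effects. Indeed, that bias is at most $E\{B(X)\}$ in absolute value, and $E\{B(X)\}\le\sum_t\sigma_t\tau_t$ by the Cauchy–Schwarz inequality. Estimation error must be allowed for separately.

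## 5. Conclusion

Under Assumptions 1–4, Hong's weight recovers the natural effects whenever they are identified at all, and the observed distribution determines whether they are. For a binary mediator and time-ordered covariates, the possible bias depends on whether information about the mediator under control and information about its effect under treatment arrive at the same visits. Recording when post-treatment covariates change can therefore narrow the bounds.

The results have limits. Assumption 2 is itself a cross-world assumption, and it excludes unmeasured stable traits that affect several separately listed covariates. When the two timing profiles are similar, the gain over existing bounds may be small. The two-sided bound is proved only for complete graphs and binary mediators. Inference for $B$ near zero and extensions to time-varying mediators remain to be studied.

## Appendix 1
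## Proof of Theorem 1

Fix a compatible model and a square-integrable function $h$. The errors are independent, so $h(L_a)$ has a Hoeffding decomposition (Hoeffding, 1948; Efron & Stein, 1981):
$$h(L_a)=\sum_{S\subseteq\{1,\dots,T\}}h^{[S]}.$$
Here $h^{[S]}$ depends only on $\varepsilon^S=(\varepsilon_v)_{v\in S}$ and integrates to zero over each $\varepsilon_v$ with $v\in S$. Terms with different index sets are orthogonal, even when they come from different functions.

Let $I$ be ancestral. Then $L_a^I$ is a function of $\varepsilon^I$. The remaining covariates are functions of $L_a^I$ and of errors outside $I$. Hence
$$E\{h(L_a)\mid L_a^I\}=E\{h(L_a)\mid\varepsilon^I\}=\sum_{S\subseteq I}h^{[S]}.$$
Each set $I\setminus J$ in (2) is ancestral, and $L_a$ has distribution $P_a$. Therefore
$$h_I(L_a)=\sum_{S\subseteq I}h^{[S]}\sum_{J\subseteq m(I)\setminus S}(-1)^{|J|}=\sum_{m(I)\subseteq S\subseteq I}h^{[S]} .$$
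Let $an(S)$ be the smallest ancestral set containing $S$. The condition $m(I)\subseteq S\subseteq I$ is equivalent to $an(S)=I$, so
$$h_I(L_a)=\sum_{S:\,an(S)=I}h^{[S]}. \tag{5}$$

Thus $h=\sum_Ih_I$ is an orthogonal decomposition with $h_\emptyset=E_ah$. Both treatment conditions use the same errors. For $I\neq I'$, the variables $f_I(L_0)$ and $g_{I'}(L_1)$ therefore involve disjoint collections of sets $S$ and are orthogonal. Substituting in (1) gives the identity in (3).

For $I\ne\emptyset$, the joint covariance matrix of $f_I(L_0)$ and $g_I(L_1)$ is positive semidefinite. Its off-diagonal block therefore has the form $\Sigma_I^{1/2}C\,\Gamma_I^{1/2}$, where $C$ has operator norm at most one. The trace of this block is at most $\|\Sigma_I^{1/2}\Gamma_I^{1/2}\|_*$ in absolute value, as in Olkin and Pukelsheim (1982). Summing over $I$ gives the bound. The last assertion follows from orthogonality and the Cauchy–Schwarz inequality. □

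## Appendix 2
## Proof of Theorem 2 and the Corollary

The equalities $\Sigma_I^{1/2}\Gamma_I^{1/2}=0$ and $\Sigma_I\Gamma_I=0$ both say that the two ranges are orthogonal. Theorem 1 shows that statement 3 implies statement 2, which implies statement 1. It remains to construct different values of $\psi$ when $B>0$.

Fix one compatible model, and let $P_a^v(\cdot\mid l^{pa(v)})$ be the distribution of $\phi_v(a,l^{pa(v)},\varepsilon_v)$. A *score at $v$* in group $a$ is a bounded measurable function $u(l^v,l^{pa(v)})$ that integrates to zero under this kernel for every $l^{pa(v)}$. All constructions below keep the equations for $Z$ and $Y$ unchanged.

**Step 1. A family of compatible models.** Choose scores $u_v^a$ with $|u_v^a|\le1$ and numbers $r_v\in[-1,1]$. Let
$$\varepsilon_v=(\xi_v^0,\xi_v^1,U_v^0,U_v^1),$$
independently over $v$. The first two entries are fair signs with $E(\xi_v^0\xi_v^1)=r_v$. The last two are uniform variables, independent of each other and of the signs. Under treatment $a$, use $U_v^a$ to generate $L_a^v$ from the probability kernel $(1+\xi_v^au_v^a)P_a^v$. At a single node, this produces a coupling of the type introduced by Sarmanov (1966).

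Given all the signs, $L_0$ and $L_1$ are independent, and $L_a$ has density $\prod_v(1+\xi_v^au_v^a)$ with respect to $P_a$. This density averages to one over the signs, so the model is compatible. Expanding both products in (1) gives
$$\psi-\psi_W=\sum_{S\ne\emptyset}\Big(\prod_{v\in S}r_v\Big)\,E_0\Big(f\prod_{v\in S}u_v^0\Big)^{\!\top}E_1\Big(g\prod_{v\in S}u_v^1\Big). \tag{6}$$

**Step 2. Products of scores span the components.** Fix a group $a$. Let $\mathcal H_I=\{h\in L^2(P_a):h=h_I\}$. By (5), these spaces form an orthogonal decomposition of $L^2(P_a)$. Let $\mathcal P_S$ be the closed linear span of the products $\prod_{v\in S}u_v$ of scores. The empty product is $1$.

The spaces $\mathcal P_S$ with $S\subseteq\{1,\dots,t\}$ together span a dense subspace of the square-integrable functions of $(l^1,\dots,l^t)$. To see this by induction, it suffices to approximate $k(l^1,\dots,l^{t-1})\zeta(l^t)$ for bounded $k$ and $\zeta$. Write $\zeta=\bar\zeta+u_t$, where $\bar\zeta=\int\zeta\,dP_a^t$ and $u_t$ is a score. The induction hypothesis applies to both $k\bar\zeta$ and $k$, and multiplication by $u_t$ is continuous in $L^2$.

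Next, $\mathcal P_S\subseteq\mathcal H_I$ for $I=an(S)$. Indeed, in the fixed model a product over $S$ depends only on $\varepsilon^I$. If $v\in m(I)$, then $v\in S$ and only the factor $u_v$ depends on $\varepsilon_v$. The product therefore integrates to zero over $\varepsilon_v$, and the inclusion follows from (5).

Together these facts show that $\mathcal H_I$ is the closed span of the spaces $\mathcal P_S$ with $an(S)=I$.

**Step 3. One index set suffices.** I claim that $\mathcal H_I=\mathcal P_{S(I)}$, where $S(I)=m(I)$ under Assumption 4(a) and $S(I)=I$ under Assumption 4(b).

Under 4(a), let $an(S)=I$. Each $w\in S\setminus m(I)$ is a proper ancestor of some $v\in m(I)$. Transitivity gives $\{w\}\cup pa(w)\subseteq pa(v)$, so $u_wu_v$ is a score at $v$. Absorbing all such factors shows that $\mathcal P_S\subseteq\mathcal P_{m(I)}$.

Under 4(b), it is enough to prove $\mathcal P_S\subseteq\mathcal P_{S\cup\{w\}}$ whenever $w\notin S$ is a parent of some $v\in S$. Repeating this inclusion then leads from $S$ to $an(S)$.

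Let $h$ be orthogonal to $\mathcal P_{S\cup\{w\}}$, let $\Pi$ be a product of scores over $S$, and put
$$k=E_a(h\Pi\mid L^w,L^{pa(w)}).$$
For any bounded $\zeta(l^w)$, the function $\zeta u_v$ is a score at $v$. Hence $E_a(k\zeta u_w)=0$ for every score $u_w$ at $w$. It follows that $k\zeta$ is almost surely a function of $L^{pa(w)}$.

Taking $\zeta=1$ shows that $k$ is itself such a function. Now take $\zeta$ to be a bounded Borel injection into $\mathbb R$. Then
$$0=var_a(k\zeta\mid L^{pa(w)})=k^2\,var_a(\zeta\mid L^{pa(w)}).$$
The last variance is positive almost surely by 4(b). Thus $k=0$ and $E_a(h\Pi)=0$, which proves the inclusion.

**Step 4. Failure of identification.** Suppose that $\Sigma_I\Gamma_I\ne0$ for a nonempty ancestral $I$. As $\Pi$ ranges over products of control-group scores on $S(I)$, the vectors $E_0(f\Pi)$ span the range of $\Sigma_I$. Indeed, by Step 3, a vector $c$ is orthogonal to all of them exactly when $c^\top f_I=0$ almost surely. The corresponding statement holds for $g$ and $\Gamma_I$.

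The two ranges are not orthogonal. Hence there are products $\Pi^0$ and $\Pi^1$ over $S(I)$ with
$$E_0(f\Pi^0)^\top E_1(g\Pi^1)\ne0 .$$
Rescale their factors to be bounded by one, and take zero scores outside $S(I)$.

Then (6) is a nonzero multilinear polynomial in $r$ with no constant term. It averages to zero over $\{-1,1\}^T$ and does not vanish at all these vertices, so it takes both signs. By continuity, its range over $[-1,1]^T$ contains an open interval around zero.

**Step 5. Exclusion restrictions.** Restricted models are still compatible, so only non-identification when $B>0$ needs proof. Take the fixed model to obey the restriction. For $v\in D$, the two groups then have the same kernel and the same space of scores.

Step 4 supplies scores, bounded by one, for which the scalars $E_0(f\Pi^0)$ and $E_1(g\Pi^1)$ are both nonzero. For $v\in D$, replace both $u_v^0$ and $u_v^1$ by $(1-s)u_v^0+su_v^1$. The two expectations become polynomials in $s$. The first is nonzero at $s=0$ and the second at $s=1$. Choose $s\in[0,1]$ at which neither vanishes.

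For $v\in D$, take $r_v\in[0,1]$ and let $\xi_v^0=\xi_v^1=\pm\sqrt{r_v}$ with equal probabilities. Formula (6) is unchanged and is still nonconstant in $r$. The equation for $v\in D$ now involves $a$ only through the choice between $U_v^0$ and $U_v^1$.

To remove this dependence, partition the space of parent values into dyadic cubes of side $2^{-j}$. Let $\varepsilon_v$ contain an independent uniform variable for each cube, and use the one attached to the cube containing the parents. The resulting model is compatible and obeys the restriction.

Whenever the two parent vectors lie in different cubes, the two conditions use independent uniform variables, as before. The old and new models can thus be coupled to agree unless, in the old model, $L_0^{pa(v)}$ and $L_1^{pa(v)}$ share a cube for some $v\in D$. Call the probability of this event $p_j$.

In the old model, the law of $(L_0,L_1)$ is absolutely continuous with respect to $P_0\times P_1$. Each $v\in D$ has an atomless parent, so $p_j\to0$. Since $0\le f\le1$, the two values of $\psi$ differ by at most $2\{p_jE_1(g^2)\}^{1/2}$. Restricted models therefore approximate two distinct values of (6), and $\psi$ is not identified.

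**Step 6. The corollary.** The conditional distribution of $Z_0$ given $(L_0,L_1)$ is determined by $f(L_0)$. Hence $Z_0\amalg R(L_1)$ exactly when each coordinate of $f(L_0)$ is uncorrelated with every bounded function of $R(L_1)$. Appendix 1 and Steps 1–4 use only the square integrability of the two functions. Applying them to each such scalar pair proves the claim. □

## Appendix 3
## Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, I use the reverse hypercontractive inequality (Borell, 1982; Mossel et al., 2006, Section 3) in the following form. Let $(\xi_t^0,\xi_t^1)$ be independent pairs of fair signs with common correlation $r$, where $0<|r|<1$. For nonnegative functions $k_0$ and $k_1$,
$$E\{k_0(\xi^0)k_1(\xi^1)\}\ge\|k_0\|_p\|k_1\|_p,\qquad p=1-|r|, \tag{7}$$
where $\|k\|_p=(E|k|^p)^{1/p}$. The case $r<0$ follows from the case $r>0$ by reversing $\xi^1$.

Use the model in Step 1 of Appendix 2, with all $r_t=r$ and
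$$u_t^0=1\{f_t>0\}-P_0^t(f_t>0\mid l^{pa(t)}),\qquad u_t^1=1\{g_t>0\}-P_1^t(g_t>0\mid l^{pa(t)}).$$
These are scores because $G$ is complete. Since $f_t$ has conditional mean zero,
$$E_0(f_tu_t^0\mid L^{pa(t)})=\tfrac12E_0(|f_t|\mid L^{pa(t)})=:d_t^0\ge0 .$$
Define $d_t^1$ from $g_t$ in the same way.

Given the earlier errors and the two signs at $t$, the variables $f_t(L_0)$ and $g_t(L_1)$ are independent, with means $\xi_t^0d_t^0(L_0)$ and $\xi_t^1d_t^1(L_1)$. Put $k_t^a(\xi^a)=E\{d_t^a(L_a)\mid\xi^a\}$. Given all the signs, $L_0$ and $L_1$ are independent and the law of $L_a$ depends only on $\xi^a$. Therefore (3) becomes
$$\psi-\psi_W=r\sum_tE\{d_t^0(L_0)d_t^1(L_1)\}=r\sum_tE\{k_t^0(\xi^0)k_t^1(\xi^1)\}. \tag{8}$$
Moreover, $\|k_t^0\|_1=E_0|f_t|/2$ and $\|k_t^0\|_2\le sd_0(f_t)/2$. The same relations hold between $k_t^1$ and $g_t$.

For $k\ge0$, Hölder's inequality gives $Ek\le(Ek^p)^{1/(2-p)}(Ek^2)^{(1-p)/(2-p)}$. For $k\neq0$, this rearranges to
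$$\|k\|_p\ge\|k\|_1\big(\|k\|_1/\|k\|_2\big)^{s},\qquad s=2(1-p)/p. \tag{9}$$
Let $b_t$ and $B_t$ be the summands of $b$ and $B$; they vanish together. Combining (7)–(9) gives
$$\frac{\psi-\psi_W}{r}\ \ge\ \frac14\sum_{t:\,b_t>0}b_t\Big(\frac{B_t}{b_t}\Big)^{-s}\ \ge\ \frac b4\Big(\frac Bb\Big)^{-s}.$$
The last step is Jensen's inequality for $x^{-s}$ with weights $b_t/b$.

Put $\lambda=\log(B/b)$ and choose $|r|=1/(2+2\lambda)$. Then $s=2/(1+2\lambda)$, so $(B/b)^{-s}\ge e^{-1}$. The two choices of sign for $r$ give the two lower bounds in (4).

**Sharpness.** Any $f$ with values in $[0,1]$ and any square-integrable $g$ arise from some observed distribution. It suffices to let $Z$ be an independent fair coin in the experimental group and to put $Y=Zg(L)$.

Let the covariates be independent fair indicators in both groups, and let $f=g=\prod_tL^t$. Then
$$f_t=g_t=2^{-(T-t)}\big(L^t-\tfrac12\big)\prod_{v<t}L^v,\qquad E_0|f_t|=2^{-T}.$$
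Hence $b=T4^{-T}$ and $B=var_0(f)=(2^T-1)4^{-T}$. The model with $L_0=L_1$ has bias $B$. Since $f$ and $g$ are nonnegative, (1) also gives
$$\psi_W-\psi^-\le4^{-T}=\frac bT\le\frac{2b}{1+\log(B/b)},$$
where the last step uses $1+\log(B/b)\le1+T\log2\le2T$. □

**The gap between $b$ and $B$.** Let $J=L^1$ and $J'=L^2$ be uniform on $\{3,\dots,n+2\}$, and let $L^3,\dots,L^{n+2}$ be fair signs, all independent in both groups. Take $f=(1+L^J)/2$, and take either $g=L^J$ or $g=L^{J'}$. The vector of components $(g_t)$ has the same distribution in the two cases, and in both $B=1/2$ and $b=1/(2n)$.

In the first case, keeping $J$ equal across conditions and matching or reversing the signs gives biases $\pm B$. In the second, every compatible model makes $L_1^2$ uniform given $\varepsilon_1$, and hence independent of $L_0^1$. Then (3) gives
$$|\psi-\psi_W|\le\tfrac12\sum_t pr(L_0^1=t,\,L_1^2=t)=b .$$
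The distributions of the components alone therefore cannot determine the length of the identified set up to a universal constant.

## Appendix 4
## Proof of Theorem 4

Take any compatible model. Let $U_v^a$ be the conditional rank of $L_a^v$ given its parents, with ties broken by an auxiliary uniform variable added to $\varepsilon_v$. Write $\mathcal F_v=\sigma(\varepsilon_1,\dots,\varepsilon_v)$. Then $U_v^a$ is $\mathcal F_v$-measurable and uniform given $\mathcal F_{v-1}$, and $L_a=Q_a(U^a)$ almost surely.

Reflect coordinates separately in the two conditions so that $F$ and $H$ are nondecreasing in every coordinate. Let $V_1,\dots,V_T$ be new independent uniform variables, and put
$$c_t=E\{F(U_1^0,\dots,U_t^0,V_{t+1},\dots,V_T)\,H(U_1^1,\dots,U_t^1,V_{t+1},\dots,V_T)\}.$$
Condition on $\mathcal F_{t-1}$ and $V_{t+1},\dots,V_T$. The two factors are then nondecreasing functions of $U_t^0$ and $U_t^1$, each of which is uniform. By the rearrangement inequality, their expected product is largest when the two uniform variables coincide. Hence $c_t\le c_{t-1}$, and
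$$E\{f(L_0)g(L_1)\}=c_T\le c_0=E\{F(V)H(V)\}.$$
Undoing the reflections and using (1) gives the upper endpoint as a bound. Applying the argument to $-g$ gives the lower endpoint as a bound.

For attainment, let $\varepsilon_v$ consist of a uniform variable $U_v$ and an independent coin with success probability $\theta$. Generate $L_0^v$ at conditional rank $U_v$. Generate $L_1^v$ at rank $U_v^*$ on success and at rank $1-U_v^*$ otherwise. Each such model is compatible. The value of $\psi$ is a polynomial in $\theta$ that equals the two endpoints at $\theta=0$ and $\theta=1$, so it takes every value between them. □
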